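# A short proof of the Sherali-Adams integrality gap for matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mathieu and Sinclair proved that $k$ rounds of the Sherali-Adams hierarchy, applied to the standard linear program for maximum matching, leave an integrality gap of $1+1/k+o(1/k)$. We give a short proof. The lower bound is an explicit solution on an odd complete graph, whose feasibility is a union bound. The upper bound is an induction on odd sets followed by Edmonds' description of the matching polytope. The method also recovers their other two theorems: the phase transition on $K_{2d+1}$, for which we find the limiting profile, and the worst-case rank $2d-1$ on graphs with $2d+1$ vertices.

## 1 Introduction

**Background.** The Sherali-Adams hierarchy [10] turns a linear relaxation $P_0$ of a 0-1 program into a sequence of relaxations $P_0\supseteq P_1\supseteq\cdots$ that ends at the integer hull $P$. Maximum matching is a natural test of how fast the sequence converges, because here the inequalities missing from $P_0$ are known: they are the odd-set inequalities of Edmonds [3].

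Mathieu and Sinclair [6] determined the rate of convergence. They reduce the problem to odd complete graphs, and then show, by a sequence of rewriting lemmas, that every lifted constraint follows from those of a special "standard" form. This gives a small linear program. They express its optimum by a nonlinear recurrence, and obtain the integrality gap from an asymptotic analysis of that recurrence.

**Results.** We prove their main theorem without any of these steps. Let $g_k(G)$ be the ratio of the optimum after $k$ rounds to the size of a maximum matching of $G$, and let $\alpha_k=\sup_G g_k(G)$ be the integrality gap.

**Theorem 1.1** *As $k\to\infty$, we have $\alpha_k=1+1/k+o(1/k)$. More precisely,*
$$1+\frac1k-O\!\left(\frac{\sqrt{\log k}}{k^{3/2}}\right)\;\le\;\alpha_k\;\le\;1+\frac1{k+2}.$$

The idea of the lower bound is to specify a solution by its *slacks*. Let $a_j$ be the weight that the solution gives to the event that $j$ given disjoint edges are used and another given vertex is exposed. Each lifted degree constraint asks that such an event keep nonnegative weight when at most $k-j$ further edges are forbidden. Forbidding one edge costs at most $a_{j+1}$, so it suffices that $a_j\ge(k-j)a_{j+1}$, whatever graph the forbidden edges form. The choice $a_j=k^{-j}$ already gives the theorem.

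A more careful choice of the $a_j$ is exactly optimal on $K_{2d+1}$ (Theorem 4.1). It yields the remaining results of [6].

**Theorem 1.2** *Let $d\ge1$ and $g_k=g_k(K_{2d+1})$. Then $1\le g_k\le 1+1/2d$ for all $k$, and the following hold.*

*(i) If $k<d$, then $g_k=1+1/2d$.*

*(ii) If $d\to\infty$ and $(2d-k)/\sqrt d\to c\in[0,\infty]$, then $\displaystyle g_k=1+\frac{1-e^{-c^2/4}+o(1)}{2d}$.*

*(iii) If $k\ge 2d-1$, then $g_k=1$.*

The cases $c=\infty$ and $c=0$ of part (ii) are the two sides of the phase transition proved in [6]. The other values of $c$ describe the transition itself.

**Theorem 1.3** *For $d\ge1$, the least $k$ such that $P_k=P$ for every graph on $2d+1$ vertices is $2d-1$.*

Apart from elementary facts, the only result that we use without proof is Edmonds' theorem. It takes the place of the Tutte-Berge formula in [6].

**Related work.** The closest work is [6], and we know of no later proof of its theorems. We take from it the use of symmetric solutions on odd complete graphs, and the observation that monomials of non-matchings vanish, which we reprove as Lemma 2.1. The averaging argument and the star constraints of Section 4 also come from [6]. So do the numbers $\beta_j$ used there, and the expressions that we call $a_j$ occur in the linear program of [6, Theorem 3.9]. Our contribution is to treat the $a_j$ as the free parameters and to check all constraints at once by a union bound.

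The induction behind that bound resembles the positivity arguments of Shearer [9] and of Scott and Sokal [8] for the Lovász local lemma. Indeed, for $a_j=k^{-j}$ it says that the generating polynomial of the matchings of a graph with at most $k$ edges is nonnegative at $-1/k$.

The upper bound uses two standard devices. One is conditioning on a variable, as in the work of Lovász and Schrijver [5]. The other is that large odd-set inequalities can be restored by a slight scaling; see [2, 11], and see [7] for matching in the Lasserre hierarchy.

For the rank of the matching polytope in other hierarchies, see Stephen and Tunçel [12] and Au and Tunçel [1]. The lower bound in [1] for the Bienstock-Zuckerberg operator relies on [6]. Sinha [11] proves lower bounds for arbitrary linear formulations that approximate the matching polytope. They involve an unspecified constant, and so do not give the leading term in Theorem 1.1.

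## 2 Preliminaries

### 2.1 The matching polytope

Let $G=(V,E)$ be a graph, with a variable $x_e$ for each edge. Write
$$f=\sum_{e\in E}x_e,\qquad s_u=1-\sum_{e\ni u}x_e\quad(u\in V),$$
so that $2f=|V|-\sum_u s_u$. The relaxation $P_0$ is defined by $x_e\ge0$ for all $e$ and $s_u\ge0$ for all $u$. The matching polytope $P$ is the convex hull of the incidence vectors of matchings.

**Theorem (Edmonds [3])** *A point $x\in P_0$ lies in $P$ if and only if $\sum_{e\subseteq U}x_e\le d$ for every $d\ge1$ and every set $U$ of $2d+1$ vertices.*

### 2.2 The Sherali-Adams hierarchy

All polynomials are taken modulo the relations $x_e^2=x_e$. For $I,J\subseteq E$, put $x_I=\prod_{e\in I}x_e$ and $\bar x_J=\prod_{e\in J}(1-x_e)$. Assigning a value to each lifted variable amounts to choosing a linear functional $L$ on polynomials. The constraints after $k$ rounds are [4, 10]
$$L(x_I\bar x_J)\ge0\qquad(|I|+|J|\le k+1),\tag{1}$$
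$$L(s_u\,x_I\bar x_J)\ge0\qquad(u\in V,\ |I|+|J|\le k).\tag{2}$$
Here we keep the redundant constraints of lower degree. If $I$ meets $J$, the constraint reads $0\ge0$.

The polytope $P_k$ consists of the vectors $(L(x_e))_{e\in E}$ for which $L$ satisfies (1), (2) and $L(1)=1$. Clearly $P_0\supseteq P_1\supseteq\cdots\supseteq P$. For a graph with at least one edge, $g_k(G)=\max_{P_k}f/\max_Pf$.

**Lemma 2.1** *If $L$ satisfies (1) and (2), then $L(x_I)=0$ for every non-matching $I$ with $|I|\le k+1$.*

**Proof:** Let $e,e'\in I$ be distinct edges at a vertex $u$, and let $I'=I\setminus\{e'\}$. Since $x_e^2=x_e$,
$$0\le L(s_ux_{I'})=-\sum_{h\ni u,\ h\ne e}L(x_{I'\cup\{h\}})\le-L(x_I)\le0.\qquad\square$$

Monomials of degree above $k+1$ occur in no constraint, so we may assume that $L(x_I)=0$ for *every* non-matching $I$. We call such a functional a *$k$-round solution* if it satisfies (1) and (2). We do not require $L(1)=1$.

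The monomials $x_I$ with $I$ a matching are linearly independent as functions on the set of matchings, by triangularity. The other monomials vanish on that set. Hence $L(p)$ depends only on the values of $p$ at matchings, and from now on we check identities only at matchings. There, $x_I$ indicates that every edge of $I$ is used, $\bar x_J$ that no edge of $J$ is used, and $s_u$ that $u$ is exposed.

We need two operations on a $k$-round solution $L$.

- *Restriction.* On polynomials in the variables of a subgraph, $L$ is a $k$-round solution for that subgraph. This is because the slack of $u$ in the subgraph is $s_u$ plus a sum of variables.
- *Conditioning.* If $k\ge1$ and $e\in E$, then $p\mapsto L(x_ep)$ is a $(k-1)$-round solution. This is immediate from (1) and (2).

## 3 The integrality gap

This section proves Theorem 1.1, using one lemma for each bound.

### 3.1 An explicit solution

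Let $G=K_{2d+1}$ with $d\ge1$. Call $L$ *symmetric* if there are numbers $z_0,\dots,z_d$ such that $L(x_I)=z_{|I|}$ for every matching $I$, while $L(x_I)=0$ for all other $I$. Put $z_{d+1}=0$, and define the *slacks*
$$a_j=z_j-(2d-2j)z_{j+1}\qquad(0\le j\le d).$$
A matching $I$ that does not cover $u$ can be extended by exactly $2d-2|I|$ edges at $u$. Therefore
$$L(s_ux_I)=a_{|I|}\qquad\text{if $I$ is a matching that does not cover $u$.}\tag{3}$$
For all other $I$, the product $s_ux_I$ vanishes at every matching.

The slacks may be chosen freely, and they determine $L$ through
$$z_j=\sum_{\ell=j}^d a_\ell\prod_{i=j}^{\ell-1}(2d-2i).\tag{4}$$
If $z_0>0$, the identity $2f=2d+1-\sum_us_u$ shows that the normalized functional $L/z_0$ achieves the ratio
$$\frac{L(f)}{d\,z_0}=\Big(1+\frac1{2d}\Big)\Big(1-\frac{a_0}{z_0}\Big).\tag{5}$$

**Lemma 3.1** *Suppose that $a_0,\dots,a_d\ge0$ and that $a_j\ge(k-j)a_{j+1}$ for $0\le j<d$. Then the symmetric functional with these slacks is a $k$-round solution.*

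**Proof:** Fix $u$ and put $a_{d+1}=0$. To prove (2), we show by induction on $|J|$ that
$$0\le L(s_ux_I\bar x_J)\le a_{|I|}\tag{6}$$
whenever $I$ is a matching that does not cover $u$ and $|I|+|J|\le k$.

If $I$ meets $J$, the middle term is zero. Otherwise let $j=|I|$, $J=\{e_1,\dots,e_m\}$ and $J_t=\{e_1,\dots,e_{t-1}\}$. Splitting according to the first edge of $J$ that is used gives $\bar x_J=1-\sum_{t=1}^m x_{e_t}\bar x_{J_t}$. By (3),
$$L(s_ux_I\bar x_J)=a_j-\sum_{t=1}^mL\big(s_u\,x_{I\cup\{e_t\}}\,\bar x_{J_t}\big).$$
Each term of the sum either vanishes or falls under the induction hypothesis, so it lies in $[0,a_{j+1}]$. There are $m\le k-j$ terms, so the sum lies in $[0,a_j]$. This proves (6).

We deduce (1) by another induction on $|J|$. For $J=\emptyset$ it holds because every $z_j\ge0$, by (4). Otherwise choose $e\in J$ and an endpoint $u$ of $e$, and let $J'=J\setminus\{e\}$. Since $1-x_e=s_u+\sum_{h\ni u,\,h\ne e}x_h$, we have
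$$L(x_I\bar x_J)=L(s_ux_I\bar x_{J'})+\sum_{h\ni u,\ h\ne e}L(x_{I\cup\{h\}}\bar x_{J'})\ge0$$
by (2) and the induction hypothesis. $\square$

### 3.2 Small odd sets

**Lemma 3.2** *If $G$ has $2d+1$ vertices and $L$ is a $k$-round solution on $G$ with $k\ge2d-1$, then $L(d-f)\ge0$.*

**Proof:** We use induction on $d$, the case $d=0$ being trivial. Fix a vertex $v$ and write
$$L(d-f)=\sum_{e\ni v}L\big(x_e(d-f)\big)+L\big(s_v(d-f)\big).$$
For $e=vw$, we have $x_e(d-f)=x_e(d-1-f')$, where $f'$ is the objective function of $G-v-w$. Conditioning on $e$ and restricting to $G-v-w$ gives a $(k-1)$-round solution. By induction, $L(x_e(d-f))\ge0$.

For the last term, $2(d-f)=\sum_us_u-1$ and $s_v^2=s_v$ give
$$2s_v(d-f)=\sum_{u\ne v}s_us_v.$$
Now $s_us_v=s_u\bar x_J$, where $J$ is the set of edges at $v$ other than $uv$. As $|J|\le2d-1\le k$, constraint (2) gives $L(s_us_v)\ge0$. $\square$

### 3.3 Proof of Theorem 1.1

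*Upper bound.* Let $G$ be any graph, let $x\in P_k$, and put $\lambda=1+1/(k+2)$. Consider a set $U$ of $2d+1$ vertices. If $2d-1\le k$, then $\sum_{e\subseteq U}x_e\le d$, by restriction and Lemma 3.2. Otherwise $2d\ge k+2$, and the degree constraints give $\sum_{e\subseteq U}x_e\le d+\frac12\le\lambda d$. By Edmonds' theorem $x/\lambda\in P$, so $\alpha_k\le\lambda$.

*Lower bound.* Let $k$ be large, and put $t=\lceil\sqrt{2k\ln k}\,\rceil$ and $d=\lceil k/2\rceil+2t$. By Lemma 3.1, the slacks $a_j=k^{-j}$ define a $k$-round solution on $K_{2d+1}$, with $a_0=1$. Keeping only the term $\ell=t$ in (4), we get
$$z_0\ge\prod_{i=0}^{t-1}\frac{2d-2i}{k}\ge\Big(1+\frac{2t}k\Big)^t\ge e^{t^2/k}\ge k^2,$$
where we used $1+y\ge e^{y/2}$ for $0\le y\le1$. Since $2d\le k+4t+1$, equation (5) gives
$$\alpha_k\ge\Big(1+\frac1{k+4t+1}\Big)\Big(1-\frac1{k^2}\Big)=1+\frac1k-O\Big(\frac t{k^2}\Big).\qquad\square$$

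## 4 The exact value on odd complete graphs

We now find the best slacks, and deduce Theorems 1.2 and 1.3. For $d\le k\le2d-1$, put $r=2d-1-k$. For $0\le j<d$, define the positive integers
$$\beta_j=\min(k-j,\ 2d-2j-1)=\begin{cases}k-j&\text{if }j\le r,\\ 2d-2j-1&\text{if }j\ge r.\end{cases}$$

**Theorem 4.1** *For $1\le d\le k\le2d-1$,*
$$g_k(K_{2d+1})=\Big(1+\frac1{2d}\Big)\Big(1-\frac1S\Big),\qquad\text{where}\quad S=\sum_{j=0}^d\ \prod_{i=0}^{j-1}\frac{2d-2i}{\beta_i}.$$

**Proof:** Take an optimal solution with $L(1)=1$. After averaging over the permutations of the vertices, we may assume that it is symmetric. Choose a vertex $u$ and a matching $I$ of size $j<d$ that does not cover $u$. On the remaining $2d-2j$ vertices, choose a star $J$ with $\beta_j$ edges. Then $|I|+|J|\le k$ and $\bar x_J=1-\sum_{e\in J}x_e$, so (2) and (3) give
$$a_j\ge\beta_ja_{j+1}.$$
Hence $z_0\le a_0S$ by (4), and the upper bound follows from (5).

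For the lower bound, set $a_d=1$ and $a_j=\beta_ja_{j+1}$, so that $z_0=a_0S$. We must check that these slacks define a $k$-round solution.

For $j\ge r$, we have $a_j=(2d-2j-1)(2d-2j-3)\cdots1$. This is the number of perfect matchings of $K_{2d+1}-u$ that contain a given matching of size $j$ in that graph. Thus if $|I|\ge r$, expanding $\bar x_J$ and using (3) shows that $L(s_ux_I\bar x_J)$ counts the perfect matchings of $K_{2d+1}-u$ that contain $I$ and avoid $J$. So (6) holds in this case.

If $|I|=j<r$, the inductive step for (6) in Lemma 3.1 applies unchanged, since the only hypothesis it needs is $a_j\ge(k-j)a_{j+1}$ for this one $j$. This proves (2), and (1) follows from (2) as before. $\square$

**Proof of Theorem 1.2:** The bounds $1\le g_k\le1+1/2d$ follow from $P\subseteq P_k\subseteq P_0$. For part (i), take $a_d=1$ and all other $a_j=0$. Lemma 3.1 applies because $k\le d-1$, and (5) equals $1+1/2d$. Part (iii) is Lemma 3.2.

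For part (ii), first let $d\le k\le 2d-1$, and rewrite Theorem 4.1 as
$$2d\,(g_k-1)=1-\frac1T,\qquad T=\frac S{2d+1}=\sum_{j=0}^dp_jq_j,\tag{7}$$
where
$$p_j=\frac1{2d+1}\prod_{i=0}^{j-1}\frac{2d-2i}{2d-2i-1},\qquad q_j=\prod_{i=0}^{j-1}\frac{2d-2i-1}{\beta_i}=\prod_{i=0}^{\min(j,r)-1}\Big(1+\frac{r-i}{k-i}\Big).$$
The $p_j$ do not depend on $k$. At $k=2d-1$, every $q_j$ equals $1$ and $g_k=1$, so $\sum_jp_j=1$. Since the $p_j$ increase with $j$, the first $r$ of them sum to at most $r/(d+1)$. Also $1\le q_j\le q_r$ for all $j$, and $q_j=q_r$ for $j\ge r$. Hence
$$\Big(1-\frac r{d+1}\Big)q_r\le T\le q_r.$$

Suppose that $c$ is finite. Then $k\ge d$ for large $d$. We may also assume that $k\le2d-1$, since larger values of $k$ can occur infinitely often only when $c=0$, and part (iii) covers them. As $r/\sqrt d\to c$,
$$\ln q_r=(1+o(1))\sum_{i=0}^{r-1}\frac{r-i}{2d}=(1+o(1))\,\frac{r(r+1)}{4d}\longrightarrow\frac{c^2}4.$$
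So $T\to e^{c^2/4}$, and (7) gives the claim.

If $c=\infty$, then since $g_k$ is non-increasing in $k$, the finite case gives $\liminf 2d(g_k-1)\ge1-e^{-b^2/4}$ for every finite $b\ge0$. Together with $2d(g_k-1)\le1$, this shows that the limit is $1$. $\square$

**Proof of Theorem 1.3:** On a graph with $2d+1$ vertices, restriction and Lemma 3.2 show that $P_{2d-1}$ satisfies every odd-set inequality. By Edmonds' theorem, $P_{2d-1}=P$.

It remains to see that $g_{2d-2}(K_{2d+1})>1$. For $d=1$ this is part (i) of Theorem 1.2. For $d\ge2$ and $k=2d-2$, we have $r=1$, so $q_0=1$ and $q_j>1$ for all $j\ge1$. Thus $T>1$, and (7) gives $g_k>1$. $\square$
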